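\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=70pt]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Mn}{M${}^\natural$}
\newcommand{\Mt}{M${}_2$}
\newcommand{\MIN}{{\sc Minimization}}
\newcommand{\TEST}{{\sc Testing M${}_2$-Representability}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Minimization without recognition:\\ a tractable class of higher-arity VCSPs with hidden M-convexity}
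\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hirai, Iwamasa, Murota, and \v{Z}ivn\'y showed that a binary finite-valued CSP instance is tractable if its objective is a sum of two hidden quadratic M-convex functions. Their algorithm recovers the summands and then applies M-convex intersection.

We show that recognition and minimization separate at higher arity. Deciding whether an instance is a sum of two M-convex functions is NP-hard, already for one $\{0,1\}$-valued cost function of arity four. Nevertheless, suppose that the objective is the restriction of a hidden \Mn-convex function that differs from a laminar convex polynomial of degree $k$ by a function in which each value interacts with at most $\Delta$ variables. Then we find a minimizer in $n^{O(k+\Delta)}$ time from objective values alone, where $n$ is the sum of the domain sizes. This class contains the quadratic class, allows any fixed arity, and is NP-hard to recognize for $\Delta\ge4$. The algorithm solves a linear program built from the instance and never constructs the summands.
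\end{abstract}

\section{Introduction}\label{sec:intro}
An instance of the {\it valued constraint satisfaction problem (VCSP)} asks for an assignment that minimizes a sum of cost functions. We consider finite-valued instances only. Let $A_1,\dots,A_r$ be the domains of the variables. We regard them as disjoint and call them {\it blocks}. Put $E:=A_1\cup\dots\cup A_r$ and $n:=|E|$. An assignment is a {\it transversal}, that is, a subset of $E$ with exactly one element in each block. The objective is thus a function $F:\cT\to\Q$ on the family $\cT$ of transversals.

Several tractable classes of instances are explained by discrete convex analysis~\cite{M03}. A function $f:2^E\to\R\cup\{+\infty\}$, not identically $+\infty$, is {\it \Mn-convex} if, for all sets $S,T$ of finite value and all $i\in S\setminus T$,
\[
f(S)+f(T)\ge\min\Bigl\{f(S-i)+f(T+i),\ \min_{j\in T\setminus S}\bigl(f(S-i+j)+f(T+i-j)\bigr)\Bigr\}.
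\]
It is {\it M-convex} if, in addition, all sets of finite value have the same size. An instance $F$ is {\it \Mt-representable} if $F$, extended by $+\infty$ outside $\cT$, is a sum of two M-convex functions. When both summands can be evaluated, M-convex intersection~\cite{M96} minimizes $F$ in polynomial time. This accounts for the tractability of the joint winner property and of cross-free convex instances~\cite{CZ11,CZ12,IMZ18}.

An instance does not usually come with its summands. Moreover, the intersection algorithm evaluates them outside $\cT$, where $F$ is not defined. This leads to two problems.
\begin{description}
\item[\underline{\TEST}] Given $F$, decide whether it is \Mt-representable.
\item[\underline{\MIN}] Given an \Mt-representable $F$, without its summands, find a minimizer.
\end{description}
Hirai, Iwamasa, Murota, and \v{Z}ivn\'y~\cite{HIMZ} solved both problems in $O(n^4)$ time for binary instances and quadratic summands, and their solution of the second goes through the first. We show that the first problem becomes NP-hard at arity four. We then solve the second directly, for a class on which this hardness is already present.

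The class is defined as follows. A {\it laminar convex function of degree $k$} is a function
\begin{equation}\label{eq:laminar}
\ell(Z)=\sum_{X\in\cL}g_X(|Z\cap X|)\qquad(Z\subseteq E),
\end{equation}
where any two members of $\cL\subseteq2^E$ are nested or disjoint, and each $g_X$ is a polynomial of degree at most $k$ that is convex on $\{0,1,\dots,|X|\}$. Any function $h:2^E\to\R$ is a multilinear polynomial in the indicators of the elements. Let $N_h[j]$ consist of $j$ and all elements that share a monomial of $h$ with $j$. We call $h$ {\it $\Delta$-sparse} if every $N_h[j]$ meets at most $\Delta$ blocks. For $k\ge2$ and $\Delta\ge1$, the instance $F$ is {\it $(k,\Delta)$-representable} if it agrees on $\cT$ with an \Mn-convex function $w:2^E\to\R$ of the form
\begin{equation}\label{eq:w}
w=\ell+h,\qquad\text{$\ell$ laminar convex of degree $k$,\quad $h$ $\Delta$-sparse.}
\end{equation}
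No convexity is required of $h$. Such an instance is \Mt-representable. One summand is $w$ restricted to the $r$-element sets. The other is the function $\delta_\cT$ that is $0$ on $\cT$ and $+\infty$ elsewhere.

\begin{thm}\label{thm:main}
Given $k$, $\Delta$, the blocks, and a value oracle of a $(k,\Delta)$-representable instance $F:\cT\to\Q$, one can find a minimizer of $F$ in $n^{O(k+\Delta)}$ time.
\end{thm}

The algorithm is given none of $w$, $\cL$, $g_X$, and $h$. The domains may be arbitrarily large. In the oracle model the exponent must grow linearly in $\Delta$ (Proposition~\ref{prop:lower}). The following special case needs no laminarity assumption.

\begin{cor}\label{cor:quadratic}
Suppose that $F$ agrees on $\cT$ with an unknown \Mn-convex function $w:2^E\to\R$ whose monomials of degree at least three form a $\Delta$-sparse function. Then $F$ can be minimized in $n^{O(\Delta)}$ time.
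\end{cor}

By~\cite[Theorem~2.3]{HIMZ}, the class studied there is the case in which $w$ has no monomial of degree three or more. Our second theorem shows that, unless $\mathrm{P}=\mathrm{NP}$, a recognition algorithm cannot be the route to Theorem~\ref{thm:main}.

\begin{thm}\label{thm:hard}
Given the table of a function $F:A_1\times A_2\times A_3\times A_4\to\{0,1\}$, it is NP-hard to distinguish the case in which $F$ is $(2,4)$-representable from the case in which $F$ is not \Mt-representable. In particular, \TEST\ is NP-hard at arity four, and so is testing $(k,\Delta)$-representability for any fixed $k\ge2$ and $\Delta\ge4$.
\end{thm}

Theorem~\ref{thm:main} does restrict the hidden summand. We do not know whether every \Mt-representable finite-valued instance of fixed arity can be minimized in polynomial time. Also, on the quadratic class itself our algorithm is slower than that of~\cite{HIMZ}.

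\paragraph{Overview.}
As an example, let the variables be jobs, and let each value send its job to some machine. Each machine can receive at most $\Delta$ different jobs and has an arbitrary \Mn-convex cost on the set of values that lead to it. Nested groups of machines pay convex polynomial congestion costs of degree $k$. The total cost is $(k,\Delta)$-representable, as one checks with Lemma~\ref{lem:known}~(1). Theorem~\ref{thm:main} minimizes it without knowing which values lead to the same machine or how the machines are grouped.

The proof writes $F-\min F$ as a sum of terms whose nonnegativity is easy to check. It has three steps.
\begin{enumerate}
\item Once the small members of $\cL$ are moved into $h$, the sparse part becomes \Mn-convex by itself. Duality then allows us to treat the two parts separately.
\item Minimizing an \Mn-convex function over one element creates no new interaction between the other elements. Hence the sparse part contributes nonnegative functions of $O(k+\Delta)$ variables, whatever its treewidth. The laminar part contributes nonnegative polynomials in the counts $|T\cap X|$.
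\item A test on three variables at a time gives $O(n^4)$ candidate sets. Each hidden count equals a candidate count plus a function of $O(k+\Delta)$ variables.
\end{enumerate}
A linear program searches over all such sums. False candidates do no harm, so we never have to select the true ones or arrange them into a laminar family.

\paragraph{Application to pseudo-Boolean function minimization.}
For sparse functions on the Boolean cube, we need no assumption on the form of the summands.

\begin{cor}\label{cor:pb}
Let $F:\{0,1\}^r\to\Q$ be a given multilinear polynomial in which each variable shares monomials with fewer than $\Delta$ other variables. If $F$ is a sum of two unknown \Mn-convex functions, then $F$ can be minimized in $2^{O(\Delta)}r^{O(1)}$ time.
\end{cor}

This is polynomial for $\Delta=O(\log r)$.

\paragraph{Related works.}
\begin{itemize}
\item The algorithm of~\cite{HIMZ} has two stages. {\sc Decomposition} finds the hidden sets up to a natural equivalence, and {\sc Laminarization} chooses laminar representatives. Our candidate list is a counterpart of the first stage that tolerates a sparse perturbation and higher degree. The second stage is not needed. Cooper and \v{Z}ivn\'y~\cite{CZ12} minimize cross-free convex instances of any arity when the representation is supplied.
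\item The connection between second differences of M-convex functions and trees is developed by Hirai and Murota~\cite{HM04}. Iwamasa~\cite{I18} studies the recognition of a single quadratic M-convex function.
\item Matroid intersection without separate access to the two matroids is studied in~\cite{BKYY,BBKOYY,O26}. A similar contrast occurs under the minimum rank oracle. Finding a consistent exchangeability graph is NP-hard~\cite{BBKOYY}, yet Oki~\cite{O26} solves the weighted problem by a linear program. That oracle answers queries about arbitrary subsets, and the objective is linear. Here the objective is nonlinear and is known only on feasible sets.
\item Our linear program extends the dual of the Sherali--Adams relaxation~\cite{SA90}. Step~2 uses ordinary variable elimination~\cite{BB72}. What \Mn-convexity adds is the absence of fill-in.
\item The hardness proof goes through the question whether given sets can be flats of a matroid of given rank. This is the matroid minimum rank problem for zero--nonzero patterns; see Deaett and Grace~\cite{DG25}.
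\end{itemize}

\paragraph{Notation.}
We write $Z+i$ and $Z-i$ for $Z\cup\{i\}$ and $Z\setminus\{i\}$. A vector $u\in\R^E$ is identified with the {\it modular} function $u(Z)=\sum_{j\in Z}u_j$. A {\it partial transversal} is a subset of a transversal. The symbol $[P]$ is $1$ if the statement $P$ holds and $0$ otherwise. Running times omit a factor polynomial in the bit length of the values of $F$. Throughout,
\[
K:=4\Delta+k.
\]

\section{Representation of $F-\min F$}\label{sec:rep}

\subsection{Representation theorem}
For $f:2^E\to\R$, distinct $i,j\in E$, and $Z\subseteq E\setminus\{i,j\}$, put
\[
f_{ij}(Z):=f(Z+i+j)-f(Z+i)-f(Z+j)+f(Z).
\]
The function $f_{ij}$ vanishes identically exactly when $i\notin N_f[j]$. The {\it marginal} $f(Z+j)-f(Z)$ depends only on $Z\cap N_f[j]$, and hence so does $f_{ij}(Z)$.

We use the following known facts. Part~(1) is from~\cite{RGP02,FY03}. For~(2), see~\cite[Chapter~6]{M03} and~\cite{M16}. Part~(3) is the M-convex intersection theorem~\cite[Theorem~8.17]{M03}.

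\begin{lem}\label{lem:known}
\begin{description}
\item[{\rm(1)}] A function $f:2^E\to\R$ is \Mn-convex if and only if all values $f_{ij}(Z)$ are nonnegative and, for all $Z$ and distinct $i,j,l\notin Z$, the minimum of $f_{ij}(Z),f_{il}(Z),f_{jl}(Z)$ is attained at least twice.
\item[{\rm(2)}] Laminar convex functions are \Mn-convex, and so is the nullity $|Z|-\mathrm{rank}(Z)$ of a matroid. If $f$ is \Mn-convex, then so are $f+u$ for modular $u$, and the function $Z\mapsto\min\{f(Z),f(Z+l)\}$ on $2^{E-l}$. The minimizers of an M-convex function are the bases of a matroid.
\item[{\rm(3)}] If $f_1,f_2$ are \Mn-convex and $f_1+f_2$ takes a finite value, then there is $u\in\R^E$ with
\[
\argmin(f_1+f_2)=\argmin(f_1-u)\cap\argmin(f_2+u).
\]
\end{description}
\end{lem}

Fix a $(k,\Delta)$-representable instance $F$ and a representation \eqref{eq:laminar}--\eqref{eq:w}. If $g_X$ is affine on $\{0,\dots,|X|\}$, we move its term into $h$; this changes no set $N_h[j]$. We may therefore assume that each
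\[
\kappa_X(t):=g_X(t+2)-2g_X(t+1)+g_X(t)
\]
is a nonzero polynomial. It has at most $k-2$ roots and is nonnegative on $\{0,\dots,|X|-2\}$. We have
\begin{equation}\label{eq:hess}
w_{ij}(Z)=h_{ij}(Z)+\sum_{X\in\cL:\ i,j\in X}\kappa_X(|Z\cap X|).
\end{equation}

\begin{thm}\label{thm:rep}
There are polynomials $\rho_X$ $(X\in\cL)$ of degree at most $k$, with $\rho_X\ge0$ on $\{0,\dots,|X|\}$, such that
\[
F(T)-\min F=\sum_{X\in\cL}\rho_X(|T\cap X|)+\Psi(T)\qquad(T\in\cT),
\]
where $\Psi$ is a sum of nonnegative functions, each depending on at most $K$ variables.
\end{thm}

\subsection{Proof of Theorem~\ref{thm:rep}: Separation}
Call $X\in\cL$ {\it large} if it meets at least $2\Delta+k$ blocks, and {\it small} otherwise. Let $\ell^+$ be the sum of the terms of~\eqref{eq:laminar} for large $X$, and put $h':=w-\ell^+$.

\begin{lem}\label{lem:sep}
The function $h'$ is $K$-sparse and \Mn-convex.
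\end{lem}
\begin{proof}
The small sets containing an element $j$ form a chain, and $N_{h'}[j]$ lies in the union of $N_h[j]$ and these sets. So it meets at most $3\Delta+k\le K$ blocks.

We verify the conditions of Lemma~\ref{lem:known}~(1). Write $i\equiv j$ if $i$ and $j$ lie in the same large sets.

\begin{claim}
If $i\not\equiv j$, then $h'_{ij}$ vanishes identically.
\end{claim}
\begin{proof}[Proof of Claim]
Let $X$ be large with, say, $i\in X$ and $j\notin X$. A member of $\cL$ that contains $j$ and meets $X$ contains $X$, and is therefore large. In particular, no small set contains both $i$ and $j$, so $h'_{ij}=h_{ij}$.

Suppose that $h_{ij}(Z)\ne0$. The set $W:=X\setminus(N_h[i]\cup N_h[j])$ has at least $k$ elements. Fix $l\in W$. Changing $Z$ inside $W$ does not change $h_{ij}(Z)$. Subject to $l\notin Z$, such changes give at least $k$ different values of $|Z\cap X|$. Hence we may assume that $l\notin Z$ and $\kappa_X(|Z\cap X|)>0$.

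Let $\beta$ be the sum of $\kappa_{X'}(|Z\cap X'|)$ over the members $X'\supseteq X+j$ of $\cL$. By~\eqref{eq:hess},
\[
w_{jl}(Z)=\beta,\qquad w_{il}(Z)>\beta,\qquad w_{ij}(Z)=\beta+h_{ij}(Z)\ne\beta.
\]
The minimum of these numbers is attained only once. This contradicts the \Mn-convexity of $w$.
\end{proof}

Next we show that $h'_{ij}(Z)\ge0$. If no large set contains both $i$ and $j$, then $h'_{ij}=w_{ij}\ge0$. Otherwise, let $X$ be the smallest large set containing both, and choose $l\in X\setminus(N_h[i]\cup N_h[j])$. Put $Z':=Z-l$. Let $\beta$ be the sum of $\kappa_{X'}(|Z'\cap X'|)$ over the members $X'$ that contain $i,j,l$. Both $w_{il}(Z')$ and $w_{jl}(Z')$ are at least $\beta$, and hence so is $w_{ij}(Z')$. This says that
\[
h_{ij}(Z)+\sum_{X'\in\cL:\ i,j\in X',\ l\notin X'}\kappa_{X'}(|Z\cap X'|)\ge0;
\]
we may write $Z$ for $Z'$ here because no term depends on $l$. All sets in this sum are proper subsets of $X$ containing $i$ and $j$, so they are small. The remaining small sets contribute nonnegative amounts to $h'_{ij}(Z)$. Thus $h'_{ij}(Z)\ge0$.

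Finally, take distinct $i,j,l\notin Z$. If $i\equiv j\equiv l$, then the three second differences of $h'$ are obtained from those of $w$ by subtracting one common number. Otherwise at least two of the three pairs are inequivalent. Then two second differences are zero by the Claim, and the third is nonnegative. In both cases the minimum is attained twice.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rep}: Elimination}
Eliminating a variable from a general function makes its neighbors interact. This does not happen for \Mn-convex functions.

\begin{lem}\label{lem:elim}
Let $f:2^E\to\R$ be \Mn-convex. Then $f-\min f=\sum_{j\in E}\psi_j$, where $\psi_j(Z)$ is nonnegative and depends only on $Z\cap N_f[j]$.
\end{lem}
\begin{proof}
We use induction on $|E|$; the case $E=\emptyset$ is trivial. Choose $l\in E$ and define
\[
\tilde f(Z):=\min\{f(Z),f(Z+l)\}\quad(Z\subseteq E-l),\qquad
\psi_l(Z):=f(Z)-\tilde f(Z-l)\quad(Z\subseteq E).
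\]
Let $d:=f(Z+l)-f(Z-l)$. Then $\psi_l(Z)$ is $\max\{0,d\}$ if $l\in Z$, and $\max\{0,-d\}$ otherwise. So $\psi_l$ has the required properties. The function $\tilde f$ is \Mn-convex and has the same minimum as $f$. It remains to prove that $N_{\tilde f}[j]\subseteq N_f[j]$ for $j\ne l$.

Suppose that $i,j\ne l$ and that $f_{ij}$ vanishes identically. Let $Z\subseteq E\setminus\{i,j,l\}$. By Lemma~\ref{lem:known}~(1), one of $f_{il}(Z)$ and $f_{jl}(Z)$ is zero, say the first. Then the marginal of $i$ in $f$ has the same value $\alpha$ at $Z$ and at $Z+l$. Since $f_{ij}$ vanishes, it also equals $\alpha$ at $Z+j$ and at $Z+j+l$. Hence the marginal of $i$ in $\tilde f$ equals $\alpha$ at both $Z$ and $Z+j$. That is, $\tilde f_{ij}(Z)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
Let $T^*$ minimize $F$. Apply Lemma~\ref{lem:known}~(3) to $w$ and $\delta_\cT$. We obtain $u$ such that $T^*$ minimizes $w-u$ over $2^E$ and minimizes $u$ over $\cT$. By the latter property, $u(T)-u(T^*)$ is a sum of nonnegative unary functions on $\cT$.

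By Lemma~\ref{lem:sep}, we may apply Lemma~\ref{lem:known}~(3) to $\ell^+$ and $h'-u$. Every partial sum of $\ell^+$ is laminar convex, so we may then split off its terms one at a time in the same way. This gives modular functions $v$ and $v_X$ with
\[
w(Z)-u(Z)=\bigl(h'(Z)+v(Z)\bigr)+\sum_{X\text{ large}}\bigl(g_X(|Z\cap X|)+v_X(Z)\bigr),
\]
where $T^*$ minimizes every bracket over $2^E$. Subtract from each bracket its value at $T^*$. By Lemmas~\ref{lem:sep} and~\ref{lem:elim}, the first bracket becomes a sum of nonnegative functions of at most $K$ variables each.

Consider the bracket of a large set $X$. Write $g$ for $g_X$ and $c$ for $v_X$, and put $t^*:=|T^*\cap X|$. Each of the numbers
\[
g(t^*)-g(t^*-1)\ \ (\text{if }t^*>0),\qquad -c_j\ \ (j\in X\setminus T^*)
\]
is at most each of the numbers
\[
g(t^*+1)-g(t^*)\ \ (\text{if }t^*<|X|),\qquad -c_i\ \ (i\in X\cap T^*).
\]
Indeed, $g$ is convex, and deleting $i$, adding $j$, or doing both cannot decrease the bracket. Choose $s$ between the two collections, and put
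\[
\rho_X(t):=g(t)-g(t^*)-s(t-t^*).
\]
Then $\rho_X\ge0$ on $\{0,\dots,|X|\}$. What remains of the bracket is $c'(Z)-c'(T^*)$, where $c'_j:=c_j+s[j\in X]$. The entries of $c'$ are nonpositive on $T^*$ and nonnegative elsewhere. Inside $X$ this follows from the choice of $s$, and outside $X$ from the optimality of $T^*$. So the remainder is a sum of nonnegative unary functions. For small $X$ we put $\rho_X:=0$.
\end{proof}

\section{Algorithm for \MIN}\label{sec:alg}

\subsection{Outline}\label{subsec:outline}
If $\cL$ were known, the expression in Theorem~\ref{thm:rep} could be found by linear programming. Section~\ref{subsec:cand} constructs a substitute for $\cL$, and Section~\ref{subsec:lp} gives the linear program.

We use the following interpolation fact. Fix $T_0\in\cT$. If a function $G$ on $\cT$ is a sum of functions of at most $d$ variables each, then
\begin{equation}\label{eq:interp}
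G(T)=\sum_{\sigma\subseteq T\setminus T_0,\ |\sigma|\le d}c_\sigma
\end{equation}
for some coefficients $c_\sigma$. To see this, replace the indicator of the element of $T_0\cap A_p$ by one minus the sum of the other indicators of $A_p$. By M\"obius inversion, the coefficients are determined by the values $G(T)$ with $|T\setminus T_0|\le d$. In particular, $G=0$ if these values vanish.

Every monomial of $\ell$ has degree at most $k$, and every monomial of $h$ meets at most $\Delta$ blocks. Hence $F$ has an expansion~\eqref{eq:interp} with $d=K$, which we compute with $n^{O(K)}$ queries. From it we can compute, in $n^{O(K)}$ time, the average of $F$ over the transversals that contain a given partial transversal.

\subsection{Constructing the candidate sets}\label{subsec:cand}
A {\it move} is an ordered pair $(a,b)$ of distinct elements of one block. Let $m_i=(a_i,b_i)$, $i=1,2,3$, be moves in three different blocks. Let $\bar F(c_1,c_2,c_3)$ be the average of $F$ over the transversals containing $c_1,c_2,c_3$. Put
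\[
J_{12}:=\bar F(a_1,a_2,b_3)-\bar F(a_1,b_2,b_3)-\bar F(b_1,a_2,b_3)+\bar F(b_1,b_2,b_3).
\]
Define $J_{13}$ and $J_{23}$ symmetrically, with the remaining variable fixed to $b_2$ and to $b_1$, respectively. We say that $m_3$ {\it follows} $(m_1,m_2)$ if
\[
J_{13}\ge J_{12}\quad\text{and}\quad J_{23}\ge J_{12}.
\]
Let $Y(m_1,m_2)$ be the set of first elements of the moves that follow $(m_1,m_2)$. The {\it candidate family} $\cY$ consists of $\emptyset$ and the sets $Y(m_1,m_2)$ for all pairs of moves in different blocks. It has at most $n^4+1$ members and is computable in $n^{O(K)}$ time.

\begin{prop}\label{prop:cand}
For each $X\in\cL$ there is $Y\in\cY$ such that the function $|T\cap X|-|T\cap Y|$ on $\cT$ depends on at most $K$ variables.
\end{prop}

For the proof we view $\cL$ as a rooted tree. Its nodes are the members of $\cL$ and an additional root. The parent of $X$ is the smallest member properly containing $X$, or the root if there is none. The edge from $X$ to its parent is also denoted by $X$. An element is placed at the smallest member containing it, or at the root.

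A move $(a,b)$ determines the directed path from the node of $a$ to the node of $b$. This path traverses the edge $X$ upward if $a\in X\not\ni b$, downward if $b\in X\not\ni a$, and not at all otherwise. We regard paths as sets of edges. The common edges of two paths form a subpath, which they traverse either in the same direction or in opposite directions. We say that two paths {\it agree} if they have a common edge and the directions are the same.

\begin{lem}\label{lem:paths}
Let $P_1,P_2,P_3$ be directed paths in a tree that agree pairwise, and let $I:=P_1\cap P_2$. If $I\not\subseteq P_3$, then $P_1\cap P_3\subsetneq I$ or $P_2\cap P_3\subsetneq I$.
\end{lem}
\begin{proof}
Otherwise $P_3$ contains edges $e_1\in P_1\setminus I$ and $e_2\in P_2\setminus I$. If one of them comes before $I$ and the other after $I$, then the path between them contains $I$. So $I\subseteq P_3$, a contradiction.

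Suppose that both come before $I$, and let $v$ be the first node of $I$. The parts of $P_1$ and $P_2$ before $v$ are edge-disjoint and are both directed toward $v$. Hence $P_3$ traverses one of $e_1,e_2$ toward $v$ and the other away from $v$. This contradicts its agreement with both $P_1$ and $P_2$. The case in which both edges come after $I$ is symmetric.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cand}]
Say that a move $(a,b)$ {\it leaves} $X$ if $a\in X\not\ni b$. Say that $X$ {\it cuts} a block if some move in the block leaves $X$. A block that is not cut contributes a constant to $|T\cap X|$. So if $X$ cuts at most $K$ blocks, we take $Y=\emptyset$. Assume that $X$ cuts more than $K$ blocks.

For a move $m=(a,b)$, let $R(m)$ be the set of blocks that meet $N_h[a]\cup N_h[b]$. Then $|R(m)|\le2\Delta$. Call two moves {\it separated} if they lie in different blocks and no element of one shares a monomial of $h$ with an element of the other. Every move in a block outside $R(m)$ is separated from $m$. Hence there are two separated moves $m_1,m_2$ that both leave $X$. Choose them so that the intersection $I$ of their paths $P_1,P_2$ is inclusion-minimal. Note that $X\in I$.

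Put $Q:=R(m_1)\cup R(m_2)$, so that $|Q|\le4\Delta$. Let $m_3$ be any move in a block outside $Q$, and let $P_3$ be its path. The three moves are pairwise separated. If $m_3$ leaves $X$, then the three paths agree pairwise. Lemma~\ref{lem:paths} and the minimality of $I$ give
\begin{equation}\label{eq:contain}
m_3\text{ leaves }X\ \Longrightarrow\ I\subseteq P_3.
\end{equation}
Consequently every $X'\in I$ cuts each block outside $Q$ that $X$ cuts. There are more than $k$ such blocks.

\begin{claim}
The move $m_3$ follows $(m_1,m_2)$ if and only if it leaves $X$.
\end{claim}
\begin{proof}[Proof of Claim]
Write $m_i=(a_i,b_i)$, and let $Z$ be a uniformly random transversal of the other $r-3$ blocks. Since the moves are separated, $h$ contributes nothing to $J_{12}$, $J_{13}$, or $J_{23}$. For $\{i,j,l\}=\{1,2,3\}$, evaluating~\eqref{eq:laminar} gives
\begin{equation}\label{eq:J}
J_{ij}=\pm\sum_{X'\in P_i\cap P_j}\mathbf{E}\,\kappa_{X'}(|(Z+b_l)\cap X'|),
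\end{equation}
with the plus sign if $P_i$ and $P_j$ agree and the minus sign otherwise. All the expectations are nonnegative. We make two observations.
\begin{description}
\item[{\rm(a)}] Every $X'\in I$ contributes a positive amount to $J_{12}$. Indeed, $X'$ cuts at least $k$ of the blocks of $Z$. So $|Z\cap X'|$ takes more than $k$ values, whereas $\kappa_{X'}$ has at most $k-2$ roots.
\item[{\rm(b)}] An edge $X'$ traversed by all three paths in the same direction contributes equally to $J_{12}$, $J_{13}$, and $J_{23}$. Indeed, $b_1,b_2,b_3$ are then all inside $X'$ or all outside $X'$.
\end{description}
If $m_3$ leaves $X$, then \eqref{eq:contain}, \eqref{eq:J}, and (b) show that it follows $(m_1,m_2)$.

Conversely, suppose that $m_3$ follows $(m_1,m_2)$. By~(a) we have $J_{13},J_{23}\ge J_{12}>0$, so the three paths agree pairwise. If $P_i\cap P_3\subsetneq I$ for $i=1$ or $i=2$, then (a) and (b) give $J_{i3}<J_{12}$, a contradiction. Thus $I\subseteq P_3$ by Lemma~\ref{lem:paths}. So $P_3$ traverses $X$ in the same direction as $P_1$, which means that $m_3$ leaves $X$.
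\end{proof}

Let $Y:=Y(m_1,m_2)$, and let $A_p$ be a block outside $Q$. By the Claim, $Y\cap A_p$ equals $X\cap A_p$ if $X$ cuts $A_p$, and is empty otherwise. In both cases $A_p$ contributes a constant to $|T\cap X|-|T\cap Y|$. Hence this difference depends only on the blocks in $Q$.
\end{proof}

\subsection{The linear program}\label{subsec:lp}
The unknowns are a number $\gamma$ and the coefficients of polynomials $\rho_{Y,\sigma}$ of degree at most $k$. There is one polynomial for each $Y\in\cY$ and each partial transversal $\sigma$ with $|\sigma|\le K$. The program $\mathrm{LP}(F)$ maximizes $\gamma$ subject to
\begin{align}
F(T)-\gamma&=\sum_{Y,\sigma}[\sigma\subseteq T]\,\rho_{Y,\sigma}(|T\cap Y|)
&&(T\in\cT,\ |T\setminus T_0|\le K+k),\label{eq:lp1}\\
\rho_{Y,\sigma}(t)&\ge0
&&(t\in\{|T\cap Y|:\sigma\subseteq T\in\cT\}).\label{eq:lp2}
\end{align}
The range of $t$ in~\eqref{eq:lp2} is an interval of integers whose endpoints are computed block by block. The program has $n^{O(K)}$ unknowns and constraints.

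\begin{prop}\label{prop:lp}
If $F$ is $(k,\Delta)$-representable, then the optimal value of $\mathrm{LP}(F)$ is $\min F$.
\end{prop}
\begin{proof}
Both sides of~\eqref{eq:lp1} are sums of functions of at most $K+k$ variables. By Section~\ref{subsec:outline}, a feasible solution therefore satisfies~\eqref{eq:lp1} for every $T\in\cT$. Then~\eqref{eq:lp2} gives $\gamma\le\min F$.

For the converse, take the expression in Theorem~\ref{thm:rep}. A nonnegative function of at most $K$ variables is a nonnegative combination of indicators $[\sigma\subseteq T]$. So $\Psi$ is covered by the terms with $Y=\emptyset$. For $X\in\cL$, take $Y$ from Proposition~\ref{prop:cand}. Let $\sigma$ range over the assignments to the variables on which $|T\cap X|-|T\cap Y|$ depends, and let $t_\sigma$ be the value of this difference. Then
\[
\rho_X(|T\cap X|)=\sum_\sigma[\sigma\subseteq T]\,\rho_X(|T\cap Y|+t_\sigma),
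\]
and each polynomial $t\mapsto\rho_X(t+t_\sigma)$ satisfies~\eqref{eq:lp2}. Adding these contributions gives a feasible solution with $\gamma=\min F$.
\end{proof}

\begin{description}
\item[Algorithm 1 (for \MIN):]
\item[Step 1:] Compute the expansion~\eqref{eq:interp} of $F$ and the family $\cY$.
\item[Step 2:] Compute the optimal value $\gamma^*$ of $\mathrm{LP}(F)$. Put $G:=F$.
\item[Step 3:] For $p=1,\dots,r$, find $a_p\in A_p$ such that $\mathrm{LP}(G')$ has optimal value $\gamma^*$, where $G'(T):=G(T)+[a_p\notin T]$. Replace $G$ by $G'$.
\item[Step 4:] Output $\{a_1,\dots,a_r\}$.
\end{description}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Adding a unary cost preserves $(k,\Delta)$-representability and does not change $\cY$. By Proposition~\ref{prop:lp}, the test in Step~3 succeeds exactly when some minimizer of $G$ contains $a_p$. The minimizers of $G'$ are then the minimizers of $G$ that contain $a_p$. Hence the output minimizes $F$. The algorithm solves at most $n+1$ linear programs of size $n^{O(k+\Delta)}$.
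\end{proof}

\begin{remark}
For any explicitly given instance of arity at most $K$, a feasible $\gamma$ is a lower bound on $\min F$. So Algorithm~1 can be run without knowing whether the instance belongs to the class. If it returns an assignment of cost $\gamma^*$, that assignment is certified to be optimal. Otherwise the instance is not $(k,\Delta)$-representable.
\end{remark}

\begin{remark}
The terms with $Y=\emptyset$ form the dual of the $K$th Sherali--Adams relaxation. Thus $\mathrm{LP}(F)$ is also exact for instances of treewidth less than $K$. It is exact as well for quadratic pseudo-Boolean functions that are submodular after switching variables~\cite{KTZ15}. These are the classes that~\cite{HIMZ} lists as incomparable with theirs. The other terms cannot be dropped. For odd $r$, the function $(x_1+\dots+x_r-r/2)^2$ on $\{0,1\}^r$ is $(2,1)$-representable and has minimum $1/4$. Yet even sum-of-squares certificates need degree $\Omega(r)$ to prove a positive lower bound~\cite{G01}.
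\end{remark}

\subsection{Consequences and a lower bound}
\begin{proof}[Proof of Corollary~\ref{cor:quadratic}]
The quadratic coefficients of $w$ are the numbers $w_{ij}(\emptyset)\ge0$. For $\theta>0$, the relation ``$i=j$ or $w_{ij}(\emptyset)\ge\theta$'' is an equivalence relation by Lemma~\ref{lem:known}~(1). Its classes, over all $\theta$, form a laminar family. Integrating over $\theta$ expresses the quadratic part of $w$ as $\sum_Xc_X\binom{|Z\cap X|}{2}$, where $X$ ranges over this family and $c_X\ge0$. The rest of $w$ is $\Delta$-sparse. So $F$ is $(2,\Delta)$-representable.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pb}]
Regard $F=f+g$ as a set function on $\{1,\dots,r\}$, with $f$ and $g$ \Mn-convex. Both summands are finite-valued. Since $F_{ij}=f_{ij}+g_{ij}$ and both terms are nonnegative, $N_f[j]$ and $N_g[j]$ are contained in $N_F[j]$. By Lemma~\ref{lem:known}~(3), we have $\min F=\min(f-u)+\min(g+u)$ for some $u$. Apply Lemma~\ref{lem:elim} to $f-u$ and to $g+u$. This gives $F-\min F=\sum_j\psi_j$, where $\psi_j\ge0$ depends only on the known set $N_F[j]$.

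Thus $\min F$ is the largest $\gamma$ for which $F-\gamma$ has such an expression. Taking the tables of the $\psi_j$ as unknowns and comparing monomials gives a linear program with $O(r2^\Delta)$ unknowns and constraints. A minimizer is found as in Step~3 of Algorithm~1.
\end{proof}

\begin{prop}\label{prop:lower}
Let $\Delta\ge2$ divide $n$. A deterministic algorithm that minimizes all $(2,\Delta)$-representable instances from a value oracle needs at least $(n/\Delta)^\Delta-1$ queries in the worst case.
\end{prop}
\begin{proof}
Take $r=\Delta$ blocks of equal size and a transversal $T^*$. Form a bipartite graph between $E$ and $r$ slots. Each element of $A_p$ is joined to slot $p$ with weight $1$. The element of $T^*\cap A_p$ is also joined to slot $p+1$ (modulo $r$) with weight $1+1/r$. Let $w(Z)$ be $|Z|$ minus the maximum weight of a matching between $Z$ and the slots. Maximum-weight matching functions are \Mn-concave~\cite{M16}, so $w$ is \Mn-convex. It is $\Delta$-sparse because there are only $\Delta$ blocks.

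For a transversal $T$, a matching with fewer than $r$ edges has weight less than $r$. A perfect matching uses either only edges of weight $1$, or only edges of weight $1+1/r$. The first kind always exists, and the second exists only for $T=T^*$. Hence $w(T)=-[T=T^*]$, and the algorithm must locate $T^*$ among $(n/\Delta)^\Delta$ transversals.
\end{proof}

\section{Hardness of \TEST}\label{sec:hard}

\subsection{Preliminaries}
An {\it equality system} consists of a finite set of labels, some {\it disequalities} $x\not\sim y$, and some {\it clauses} $(x\sim y)\vee(x\sim z)$. The labels within one constraint are distinct. The system is {\it satisfiable} if some equivalence relation $\sim$ on the labels satisfies all constraints.

Satisfiability is NP-hard, by the following reduction from $3$-coloring. Given a graph, take labels $1,2,3$ and two labels $v,v'$ for each vertex $v$. Impose the clauses $(v\sim1)\vee(v\sim v')$ and $(v'\sim2)\vee(v'\sim3)$ for each vertex, and the disequality $u\not\sim v$ for each edge $uv$. This system is satisfiable exactly when the graph is $3$-colorable.

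We first translate an equality system into a family of sets that are required to be flats of a matroid of rank at most four. Labels will correspond to planes through a common line. We then encode this family in a cost function.

\subsection{Prescribing flats in rank four}
Given an equality system, we define a ground set $V$. Its {\it basic} elements are two elements $a,b$, an element $e_x$ for each label $x$, and two elements $c_C,d_C$ for each clause $C$.

Each label $x$ has a set $P_x$, which initially equals $\{a,b\}$. For each clause $C=(x\sim y)\vee(x\sim z)$, add $c_C$ to $P_x$ and $P_y$, and add $d_C$ to $P_x$ and $P_z$. The remaining elements of $V$ are an element $o_{xq}$ for each label $x$ and each $q\in P_x$, and a set $\Omega$ of ten further elements. Put $O_x:=\{o_{xq}:q\in P_x\}$, and fix $t\in\Omega$.

The family $\cS$ consists of the following proper subsets of $V$:
\begin{description}
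\item[{\rm(S1)}] all singletons;
\item[{\rm(S2)}] the sets $L$ and $L+t$, where $L$ is $O_x$ or $\{e_x,q,o_{xq}\}$ for a label $x$ and $q\in P_x$;
\item[{\rm(S3)}] the set $\{c_C,d_C\}$ for each clause $C$;
\item[{\rm(S4)}] the set $O_x+e_y$ for each disequality $x\not\sim y$;
\item[{\rm(S5)}] all three-element subsets of $\Omega$.
\end{description}

\begin{lem}\label{lem:sound}
If all members of $\cS$ are flats of a matroid on $V$ of rank at most four, then the equality system is satisfiable.
\end{lem}
\begin{proof}
By (S1) the matroid is simple. Each set $L$ in (S2) has at least two elements, and $L\subsetneq L+t\subsetneq V$ is a chain of flats. So $L$ has rank two. Hence $\Pi_x:=\cl(O_x+e_x)$ has rank three. It contains every $q\in P_x$, because $q\in\cl\{e_x,o_{xq}\}$. Define $x\sim y$ by $\Pi_x=\Pi_y$.

Suppose that a disequality $x\not\sim y$ fails. Then $e_y\in\Pi_x\setminus O_x$, so $\cl(O_x+e_y)=\Pi_x$. This closure contains $e_x$, contrary to (S4).

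Suppose that a clause $C=(x\sim y)\vee(x\sim z)$ fails. Then $\Pi_x\cap\Pi_y$ is a flat of rank at most two containing $a,b,c_C$. So $c_C\in\cl\{a,b\}$, and likewise $d_C\in\cl\{a,b\}$. Thus $\cl\{c_C,d_C\}$ contains $a$, contrary to (S3).
\end{proof}

\begin{lem}\label{lem:complete}
If the equality system is satisfiable, then $V$ can be realized by distinct points of real projective $3$-space so that every $S\in\cS$ equals $V\cap H_S$ for some plane $H_S$.
\end{lem}
\begin{proof}
It suffices to realize each $S$ as the intersection of $V$ with a point, a line, or a plane. A generic plane through that subspace then serves as $H_S$. All choices below are generic subject to the stated incidences.

Take a line $\Lambda$ and distinct points $a,b$ on it. Take planes $\Pi_x\supseteq\Lambda$ such that $\Pi_x=\Pi_y$ exactly when $x\sim y$. Choose $e_x\in\Pi_x$ for each label. For each clause $C=(x\sim y)\vee(x\sim z)$, choose $c_C\in\Pi_x\cap\Pi_y$ and $d_C\in\Pi_x\cap\Pi_z$.

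Each of these points is generic either on $\Lambda$ or in a plane. So the basic points are distinct, and any three collinear ones lie on $\Lambda$. No point $e_x$ lies on $\Lambda$. Since the clause $C$ is satisfied, at least one of $c_C,d_C$ is off $\Lambda$. Consequently each of the lines
\begin{equation}\label{eq:lines}
e_xq\quad(q\in P_x),\qquad c_Cd_C
\end{equation}
contains exactly two basic points. In particular, these lines are distinct.

Next choose lines $\lambda_x\subseteq\Pi_x$ independently. They contain no basic point. Let $o_{xq}$ be the point at which $\lambda_x$ meets the line $e_xq$. For fixed $x$ these points are distinct, because the lines $e_xq$ meet only at $e_x$. Moreover, $o_{xq}$ is a generic point of $e_xq$. It therefore avoids any given subspace that does not depend on $\lambda_x$ and does not contain the line $e_xq$.

It follows that $o_{xq}$ lies on no $\lambda_y$ with $y\ne x$, and on no line in~\eqref{eq:lines} other than $e_xq$. So all points chosen so far are distinct, and the sets in (S3) and the sets $L$ in (S2) are cut out by lines.

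Consider a disequality $x\not\sim y$. We have $e_y\notin\Pi_x$, so $\lambda_x$ and $e_y$ span a plane $H$ with $H\cap\Pi_x=\lambda_x$. For a basic point $q\ne e_y$, the line $e_yq$ meets $\Pi_x$ in one point, which the generic line $\lambda_x$ avoids. Hence $q\notin H$. For a label $z\ne x$ and $q\in P_z$, the plane $H$ does not depend on $\lambda_z$ and does not contain $q$. So it avoids $o_{zq}$. Thus $H$ cuts out $O_x+e_y$.

Finally, choose the points of $\Omega$ generically in the whole space. They avoid all subspaces used above. The planes spanned by the sets $L+t$ and by the triples of $\Omega$ contain no further point of $V$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}
Put $A_1:=V$. For $p=2,3,4$, let $A_p:=\{S^p:S\in\cS\}$ be a copy of $\cS$. Define
\[
F(T):=\begin{cases}
1&\text{if $T=\{v,S^2,S^3,S^4\}$ for some $S\in\cS$ and $v\in S$},\\
0&\text{otherwise}.
\end{cases}
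\]
The table of $F$ is computable in polynomial time. Theorem~\ref{thm:hard} follows from the next two propositions.

\begin{prop}\label{prop:yes}
If the equality system is satisfiable, then $F$ is $(2,4)$-representable.
\end{prop}
\begin{proof}
Take the points and planes of Lemma~\ref{lem:complete}. The planes $H_S$ are distinct. Realize $S^2,S^3,S^4$ as independent generic points of $H_S$. They span $H_S$. So $\{v,S^2,S^3,S^4\}$ has rank three if $v\in S$, and rank four otherwise.

In any other transversal $\{v,R^2,S^3,U^4\}$, one of $R,S,U$ differs from both others. Say that it is $U$. The points $v,R^2,S^3$ span a plane, which is not $H_U$ because $R^2\notin H_U$. The generic point $U^4$ of $H_U$ avoids this plane, so the transversal has rank four.

Thus $F$ agrees on $\cT$ with the nullity function of the matroid of this point configuration. That function is \Mn-convex. It is $4$-sparse because there are four blocks.
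\end{proof}

\begin{prop}\label{prop:no}
If $F$ is \Mt-representable, then the equality system is satisfiable.
\end{prop}
\begin{proof}
By Lemma~\ref{lem:known}~(2) and~(3), the zeros of $F$ are exactly the common bases of two matroids $M_1,M_2$ on $E$. Both have rank four.

Fix $S\in\cS$. For $v\in V$ and $R\in\cS\setminus\{S\}$, the set $\{v,R^2,S^3,S^4\}$ is a common base. So each contraction $M_i/\{S^3,S^4\}$ has rank two and has no loop in $V$. Parallelism in it is therefore an equivalence relation on $V$. For distinct $v,v'\in V$, the set $\{v,v',S^3,S^4\}$ is not a transversal, and hence is not a common base. So $v$ and $v'$ are parallel in at least one of the two contractions. If two equivalence relations together relate all pairs, then one of them has a single class. Thus there is an index $i=i(S)$ such that all elements of $V$ are parallel in $M_i/\{S^3,S^4\}$. In particular,
\begin{equation}\label{eq:rank3}
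\text{$V$ has rank at most three in $M_{i(S)}$.}
\end{equation}

For $v\in V\setminus S$, the set $\{v,S^2,S^3,S^4\}$ is a common base. Such an element $v$ exists. By parallelism, $\{v,S^2,S^3,S^4\}$ is then a base of $M_{i(S)}$ for every $v\in V$. In the other matroid it must therefore be dependent exactly for $v\in S$. So $S$ is the intersection of $V$ with the closure of $\{S^2,S^3,S^4\}$ in that matroid. Hence
\begin{equation}\label{eq:flat}
\text{$S$ is a proper flat of the restriction of $M_{3-i(S)}$ to $V$.}
\end{equation}

Suppose that $V$ has rank at most three in both matroids. By~\eqref{eq:flat}, each of the $120$ sets in (S5) is then a flat of rank at most two in one of the two restrictions. Such a flat is the closure of at most two elements of $\Omega$. So each restriction accounts for at most $1+10+45=56$ of these sets. Since $2\cdot56<120$, this is impossible.

Hence $V$ has rank four in one of the matroids, say $M_1$. By~\eqref{eq:rank3}, $i(S)=2$ for every $S$. By~\eqref{eq:flat}, all members of $\cS$ are flats of the restriction of $M_1$ to $V$. Lemma~\ref{lem:sound} completes the proof.
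\end{proof}

\begin{remark}
In Proposition~\ref{prop:yes}, the zeros of $F$ are the common bases of a real-representable matroid and a partition matroid. The proof of Proposition~\ref{prop:no} uses only that the zeros are the common bases of some two matroids. So it is also NP-hard to decide whether an explicitly listed family of four-element sets is the family of common bases of two matroids.
\end{remark}

\end{document}
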